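\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1:}}

\begin{document}

\title{A Short Proof of the Capacity Bounds for\\ Two-Level Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-level private information retrieval (PIR), $K_2$ messages are replicated on $N$ servers. The user's choice among all the messages must be hidden from any $T_2$ servers, and the choice among the first $K_1$ messages must be hidden from any $T_1\geq T_2$ servers. Zhou, Tian, Sun, and Plank proved one upper bound and two lower bounds on the capacity of this system. We give a short, self-contained proof of all three bounds, for all $1\leq T_2\leq T_1\leq N$ and $1\leq K_1\leq K_2$. The downloaded symbols are indexed by the cells of a grid, in which each message occupies a box. Decoding is polynomial interpolation along the lines of the grid, and the download is counted by the size of a union of boxes. The same boxes yield both lower bounds, over any finite field with at least $N$ elements.
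\end{abstract}

\section{Introduction}

The capacity of a private information retrieval (PIR) system measures how many desired symbols a user can obtain per downloaded symbol without disclosing which message is desired. For replicated messages, Sun and Jafar determined it first for non-colluding servers \cite{SJ1}, and then when any $T$ servers may collude \cite{SJ2}.

Zhou, Tian, Sun, and Plank \cite{ZTSP} introduced the two-level system, in which the choice within a sensitive subset of the messages is protected against larger coalitions. Their main theorem bounds its capacity from above, and from below by the rates of two codes, called the non-uniform successive cancellation (NS) scheme and the non-uniform block cancellation (NB) scheme. Most of their proof, which is the only one we know of, concerns these codes. It assigns five parameters to every subset of the messages, and checks by a case analysis of binomial sums that they are compatible. The NS rate is a further binomial sum, and the NB scheme is assembled from fractions of two stacked NS codes.

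The purpose of this work is to prove the same theorem without that bookkeeping. We build on the following earlier ideas.
\begin{enumerate}
\item Precoding and the converse: Hiding the queries by random invertible matrices, and aligning the interference by MDS codes, are due to \cite{SJ2}. So is the recursive converse, which was adapted to two levels in \cite{ZTSP}.
\item Short MDS codes: For a single privacy level, Xu and Zhang \cite{XZ} used codewords of length $N$, with one symbol per server, and placed them by solving a recurrence. D'Oliveira and El Rouayheb \cite{DE} obtained codes from secret sharing by a recursive lifting that uses cyclic shifts. In their two-message code, $T$ servers return two symbols separately and the other servers return the sum; see also the opening example of \cite{ZX}.
\item Indexing by vectors: For non-colluding servers, Tian, Sun, and Chen \cite{TSC} indexed the queries by vectors modulo $N$, in such a way that only the coordinate of the desired message changes from server to server.
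\item Unequal messages: Running a code on nested subsets of the messages was used in \cite{VBU} to handle unequal lengths. Letting the MDS rate depend on the privacy level of the desired message, and turning a whole group of messages into removable interference, are the ideas behind the NS and NB schemes of \cite{ZTSP}. We retain both ideas and both names.
\end{enumerate}

Our contribution is a layout in which the required proportions hold automatically. Each message has its own coordinate in a grid, and occupies a box cut out by a threshold on that coordinate. One extra coordinate makes the boxes equally large. Along a line in the direction of the desired message, the set of interfering messages does not change, so the interference can be made a single polynomial. The NS rate is then found by adding the boxes one at a time. The NB rate follows from the same boxes, by applying the two-message pattern of item 2 to entire tables. No enumeration of subsets or recursive construction is involved, and no result on PIR is assumed.

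The simplification lies in the lower bounds. Our converse is that of \cite{SJ2,ZTSP} in a compact form, with the chain rule in place of Han's inequality.

\bigskip
\noindent\textbf{Notations:} We write $i:j$ for $\{i,\ldots,j\}$, and $X_{\Sc}$ for $(X_i)_{i\in\Sc}$. The relation $X\sim Y$ means equality in distribution. Elements of $\Zb_N$ are compared through their representatives in $0:N-1$. An empty sum is $0$ and an empty product is $1$.

\section{Problem Formulation}

We use the model of \cite{ZTSP}. Fix integers $1\leq T_2\leq T_1\leq N$ and $1\leq K_1\leq K_2$, and abbreviate $K=K_2$. Each of $N$ servers stores the messages $W_{1:K}$, which are independent and uniform on $\Fb_q^L$. The field may be taken sufficiently large, and entropies are to base $q$.

To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}_{1:N}$ independently of the messages. Server $n$ returns
\[
A_n^{[\theta]}=\varphi_n(Q_n^{[\theta]},W_{1:K}),
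\]
where $\varphi_n$ is a fixed function. The answer is a string of $\ell_n^{[\theta]}$ symbols of $\Fb_q$. Its length is determined by the query; this usual convention is implicit in the converse of \cite{ZTSP}. The queries and the answers together must determine $W_\theta$ without error.

\begin{definition}[Privacy level \cite{ZTSP}]
The messages $W_{\Sc}$ have privacy level $T$ if $Q_{\Tc}^{[\theta]}\sim Q_{\Tc}^{[\theta']}$ whenever $\theta,\theta'\in\Sc$ and $\Tc$ is a set of $T$ servers.
\end{definition}

A scheme for the $(N,T_1:K_1,T_2:K_2)$ system must give $W_{1:K_1}$ privacy level $T_1$, and $W_{1:K_2}$ privacy level $T_2$. Its rate is $L/\sum_{n=1}^N\Eb[\ell_n^{[\theta]}]$, which does not depend on $\theta$ because $T_2\geq1$. The capacity $C$ is the supremum of the rates of all schemes, with any message length $L$.

\section{Main Result}

Let
\[
D_1=\sum_{i=0}^{K_1-1}\left(\frac{T_1}{N}\right)^i,\qquad
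D_2=\sum_{i=0}^{K_2-K_1-1}\left(\frac{T_2}{N}\right)^i .
\]
These are the quantities $D_N^*(K_1,T_1)$ and $D_N^*(K_2-K_1,T_2)$ of \cite{ZTSP}.

\begin{theorem}[Zhou, Tian, Sun, and Plank \cite{ZTSP}]\label{thm:main}
For all $1\leq T_2\leq T_1\leq N$ and $1\leq K_1\leq K_2$, we have $\max(R_{\NS},R_{\NB})\leq C\leq\overline{R}$, where
\begin{align*}
\overline{R}^{\,-1}&=D_1+\frac{T_2}{N}\left(\frac{T_1}{N}\right)^{K_1-1}D_2,\\
R_{\NS}^{-1}&=D_1+\left(\frac{T_1}{N}\right)^{K_1}D_2,\\
R_{\NB}^{-1}&=\max\left(D_1+\frac{T_2}{N}D_2,\ D_2+\frac{T_2}{N}D_1\right).
\end{align*}
\end{theorem}

For the proof, attach a level to each message: let $\tau_k=T_1$ for $k\leq K_1$, and $\tau_k=T_2$ for $k>K_1$. Then $\tau_1\geq\cdots\geq\tau_K$, and the privacy requirement says precisely that $W_{1:k}$ has privacy level $\tau_k$ for every $k$. The three expressions become
\begin{gather}
\overline{R}^{\,-1}=\sum_{k=1}^K\prod_{j=2}^{k}\frac{\tau_j}{N},\qquad
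R_{\NS}^{-1}=\sum_{k=1}^K\prod_{j=1}^{k-1}\frac{\tau_j}{N},\label{eqn:products}\\
R_{\NB}^{-1}=\frac{T_2}{N}(D_1+D_2)+\frac{N-T_2}{N}\max(D_1,D_2).\label{eqn:NB}
\end{gather}
The corresponding bounds are proved in Sections \ref{sec:upper}, \ref{sec:NS}, and \ref{sec:NB}, respectively.

\section{A Gentle Start}

This section illustrates the construction with three servers. The general proof does not depend on it.

\subsection{A $2$-colluding example}

Take two messages of length $9$, both with privacy level $2$. Each server has a grid of cells $(x_1,x_2)\in\Zb_3^2$. Message $W_k$ is present in the cells with $x_k=2$, and one symbol is returned for each of the five occupied cells.

To retrieve $W_1$, draw independent uniform invertible matrices $S_1$ and $S_2$. Put $a_{1:9}=S_1W_1$, and use six entries of $S_2W_2$ as the coefficients of three polynomials $f_0,f_1,f_2$ of degree less than $2$. Table \ref{tbl:example} shows the answers, where $\alpha_1,\alpha_2,\alpha_3\in\Fb_q$ are distinct.

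\begin{table}[ht]
\centering
\caption{Retrieving $W_1$ with $N=3$, two messages, and privacy level $2$}\label{tbl:example}
\medskip
\begin{tabular}{|c||c|c|c|}\hline
Cell $(x_1,x_2)$ & Server 1 & Server 2 & Server 3\\\hline\hline
$(2,0)$ & $a_1$ & $a_2$ & $a_3$\\
$(2,1)$ & $a_4$ & $a_5$ & $a_6$\\\hline
$(0,2)$ & $f_2(\alpha_1)$ & $f_1(\alpha_2)$ & $f_0(\alpha_3)$\\
$(1,2)$ & $f_0(\alpha_1)$ & $f_2(\alpha_2)$ & $f_1(\alpha_3)$\\
$(2,2)$ & $a_7+f_1(\alpha_1)$ & $a_8+f_0(\alpha_2)$ & $a_9+f_2(\alpha_3)$\\\hline
\end{tabular}
\end{table}

From one server to the next, each polynomial moves one step in the direction $x_1$. It therefore appears alone twice, which is enough to interpolate it and remove its third appearance. Any two servers see six linearly independent random combinations of each message, whichever message is desired.

\subsection{Adding a second level}

Now consider the $(3,2:2,1:3)$ system. Add a coordinate $x_3$, and place $W_3$ in the cells with $x_3\geq1$. Only one cell on each line in this direction is free of $W_3$. This suffices, because constant polynomials can be used when $W_3$ is desired. However, $W_3$ now has $18$ cells while the other messages have $9$ each. We thus take two copies of the cube and omit $W_3$ from the second. Every message then has $18$ cells, so $L=54$. There are $18+12+8=38$ occupied cells, which gives the rate $18/38=R_{\NS}$.

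Alternatively, each server can form one table of $30$ symbols from $W_1,W_2$, and another of $18$ symbols from $W_3$. The user makes the unwanted table identical at all three servers. Server 1 returns both tables, and the other two return their sum, padded to length $30$. The rate is $54/(48+30+30)=R_{\NB}$.

\section{Capacity Upper Bound}\label{sec:upper}

Fix any scheme, and let $h_k=H(A_{1:N}^{[k]}\mid Q_{1:N}^{[k]},W_{1:k-1})$.

\begin{lemma}\label{lem:converse}
We have $h_K\geq L$, and $h_k\geq L+\frac{\tau_{k+1}}{N}h_{k+1}$ for $k\in1:K-1$.
\end{lemma}

\begin{proof}
The message $W_k$ is independent of $(Q_{1:N}^{[k]},W_{1:k-1})$ and is determined by $(Q_{1:N}^{[k]},A_{1:N}^{[k]})$. Hence
\[
h_k=L+H(A_{1:N}^{[k]}\mid Q_{1:N}^{[k]},W_{1:k})\geq L .
\]
For $k<K$, the chain rule writes $h_{k+1}$ as the sum of the $N$ numbers
\[
\delta_n=H(A_n^{[k+1]}\mid A_{1:n-1}^{[k+1]},Q_{1:N}^{[k+1]},W_{1:k}).
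\]
Let $\Tc$ index the $\tau_{k+1}$ largest of them. Then
\[
h_k-L\geq H(A_{\Tc}^{[k]}\mid Q_{1:N}^{[k]},W_{1:k})
=H(A_{\Tc}^{[k+1]}\mid Q_{1:N}^{[k+1]},W_{1:k})
\geq\sum_{n\in\Tc}\delta_n\geq\frac{\tau_{k+1}}{N}h_{k+1}.
\]
For the equality, recall that the queries are independent of the messages. Its two sides are therefore the averages of the same function $z_{\Tc}\mapsto H\big((\varphi_n(z_n,W_{1:K}))_{n\in\Tc}\mid W_{1:k}\big)$ over $Q_{\Tc}^{[k]}$ and over $Q_{\Tc}^{[k+1]}$. These have the same distribution, since $W_{1:k+1}$ has privacy level $\tau_{k+1}$. The inequality after it follows from the chain rule, as conditioning does not increase entropy.
\end{proof}

The answer lengths are determined by the queries, so $\sum_n\Eb[\ell_n^{[1]}]\geq h_1$. Lemma \ref{lem:converse} and \eqref{eqn:products} give $h_1\geq L/\overline{R}$. Thus $C\leq\overline{R}$.

\section{The Non-uniform Successive Cancellation Scheme}\label{sec:NS}

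The first two subsections are common to both schemes.

\subsection{Specifying the boxes}

A \emph{cell} is an element $c=(u,x_1,\ldots,x_K)$ of the group $\Zb\times\Zb_N^K$. Let $e_k$ be the unit step in the coordinate $x_k$. If $\tau_k<N$, the \emph{box} of message $W_k$ is
\[
F_k=\left\{c:\ 1\leq u\leq\frac{N!}{N-\tau_k},\ \ x_k\geq\tau_k\right\}.
\]
If $\tau_k=N$, we keep the message apart from all others by taking $F_k=\{c:u\in U_k\}$, where the $U_k$ are pairwise disjoint sets of $(N-1)!$ negative integers. In both cases, $F_k$ has $m=N!\,N^{K-1}$ cells. For $\Gc\subseteq1:K$, write $F(\Gc)=\bigcup_{k\in\Gc}F_k$.

\begin{lemma}\label{lem:boxes}
The boxes have the following properties.
\begin{enumerate}
\item If $k\neq\theta$, then $F_k+e_\theta=F_k$.
\item If $k\neq\theta$ and $c\in F_k$, then $c+ne_\theta\notin F_\theta$ for at least $\tau_\theta$ values of $n\in1:N$.
\item For every $\Gc\subseteq1:K$, we have $\displaystyle |F(\Gc)|=m\sum_{k\in\Gc}\ \prod_{j\in\Gc,\,j<k}\frac{\tau_j}{N}$.
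\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 holds because the definition of $F_k$ does not involve $x_\theta$. For item 2, if $\tau_\theta<N$, then $x_\theta+n$ runs through $\Zb_N$ and falls below $\tau_\theta$ exactly $\tau_\theta$ times. If $\tau_\theta=N$, then all $N$ cells lie in $F_k$, which is disjoint from $F_\theta$.

For item 3, let $j<k$ and $c\in F_k$. We claim that $c\notin F_j$ if and only if $x_j<\tau_j$. If $\tau_j=N$, both statements are true. Otherwise $\tau_k\leq\tau_j<N$, so $c$ already satisfies the condition on $u$ in the definition of $F_j$, and the claim follows. The coordinates $x_j$ with $j<k$ range freely in $F_k$. Thus, when the boxes of $\Gc$ are added in increasing order, $F_k$ contributes $m\prod_{j\in\Gc,\,j<k}(\tau_j/N)$ new cells.
\end{proof}

\subsection{Coded symbols and tables}

Let $L=Nm$ and $q\geq N$, and fix distinct $\alpha_1,\ldots,\alpha_N\in\Fb_q$. All lists below are in a fixed order. The user privately draws independent, uniformly distributed invertible $L\times L$ matrices $S_1,\ldots,S_K$. Message $W_k$ supplies a symbol $y_k(n,c)$ for every server $n$ and every cell $c\in F_k$, in one of two ways.
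\begin{itemize}
\item $W_k$ is \emph{plain}: the $Nm$ symbols $y_k(n,c)$ are the $L$ entries of $S_kW_k$.
\item $W_k$ is \emph{$(T,v)$-coded}, where $T\in1:N$ and $v$ is a cell with $F_k+v=F_k$: the first $Tm$ entries of $S_kW_k$ are used as the coefficients of $m$ polynomials $f_{k,c}$, $c\in F_k$, of degree less than $T$, and
\begin{equation}\label{eqn:code}
y_k(n,c+nv)=f_{k,c}(\alpha_n),\qquad n\in1:N,\ c\in F_k.
\end{equation}
This defines each symbol exactly once, since $c\mapsto c+nv$ permutes $F_k$.
\end{itemize}
Each $y_k(n,c)$ is a linear form in $W_k$. The query to server $n$ consists of the coefficient vectors of these forms, for all $k$ and all $c\in F_k$. Put $y_k(n,c)=0$ for $c\notin F_k$. For any $\Gc\subseteq1:K$, the server can then compute
\[
Y_n^{\Gc}(c)=\sum_{k\in\Gc}y_k(n,c).
\]
This vanishes outside $F(\Gc)$, so we regard the \emph{table} $Y_n^{\Gc}$ as a vector of length $|F(\Gc)|$.

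The next lemma, which is the precoding argument of \cite{SJ2}, gives privacy. The one after it gives correctness.

\begin{lemma}\label{lem:privacy}
Let $\Tc$ be a set of servers, and suppose that $W_k$ is plain, or is $(T,v)$-coded with $T\geq|\Tc|$. Then the coefficient vectors for $W_k$ sent to $\Tc$ form a matrix that is uniform among the $|\Tc|m\times L$ matrices of full row rank.
\end{lemma}

\begin{proof}
The matrix is $MS_k$ for a deterministic $M$. In the plain case, the rows of $M$ are distinct unit vectors. In the coded case, $M$ evaluates each of $m$ polynomials of degree less than $T$ at $|\Tc|\leq T$ distinct points, and these values can be prescribed arbitrarily. So $M$ has full row rank in both cases. Right multiplication by invertible matrices is transitive on the matrices of this size and rank, and hence $MS_k$ is uniform among them.
\end{proof}

\begin{lemma}\label{lem:decoding}
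Let $\theta\in\Gc$. Suppose that $W_\theta$ is plain, and that $W_k$ is $(\tau_\theta,e_\theta)$-coded for every other $k\in\Gc$. Then $W_\theta$ can be recovered from the queries and the tables $Y_1^{\Gc},\ldots,Y_N^{\Gc}$.
\end{lemma}

\begin{proof}
Fix a cell $c$. By \eqref{eqn:code} and item 1 of Lemma \ref{lem:boxes}, for every $n\in1:N$,
\[
Y_n^{\Gc}(c+ne_\theta)=y_\theta(n,c+ne_\theta)+f(\alpha_n),
\qquad\text{where }f=\sum_{k\in\Gc\setminus\{\theta\}:\ c\in F_k}f_{k,c}.
\]
If the sum is empty, then $f=0$. Otherwise, item 2 of Lemma \ref{lem:boxes} provides $\tau_\theta$ known values of $n$ at which the term $y_\theta$ is absent, and these determine $f$ because $\deg f<\tau_\theta$. Subtracting $f(\alpha_n)$ gives $y_\theta(n,c+ne_\theta)$ for all $n$. As $c$ varies, we obtain every entry of $S_\theta W_\theta$. The rows of $S_\theta$ are listed in the queries, so $W_\theta$ follows.
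\end{proof}

\subsection{Encoding, decoding, privacy, and performance}

\step{Encoding} To retrieve $W_\theta$, make it plain, and make every other message $(\tau_\theta,e_\theta)$-coded. Server $n$ returns the table $Y_n^{1:K}$.

\step{Decoding and correctness} Apply Lemma \ref{lem:decoding} with $\Gc=1:K$.

\step{Privacy} Fix $k$ and a set $\Tc$ of $\tau_k$ servers. For every $\theta\leq k$ we have $\tau_\theta\geq|\Tc|$, so Lemma \ref{lem:privacy} applies to all $K$ messages. The $K$ resulting matrices are independent, because $S_1,\ldots,S_K$ are. Thus $Q_{\Tc}^{[\theta]}$ has the same distribution for all $\theta\leq k$, and $W_{1:k}$ has privacy level $\tau_k$.

\step{Performance} By item 3 of Lemma \ref{lem:boxes} and \eqref{eqn:products}, the total download is $N|F(1:K)|=L/R_{\NS}$. Hence $C\geq R_{\NS}$.

\section{The Non-uniform Block Cancellation Scheme}\label{sec:NB}

We keep the same boxes, and form separate tables for the two groups $\Gc_1=1:K_1$ and $\Gc_2=K_1+1:K_2$. By item 3 of Lemma \ref{lem:boxes}, these tables have lengths $mD_1$ and $mD_2$.

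\step{Encoding} To retrieve $W_\theta$, let $\Gc$ be the group containing $\theta$, and let $\Gc'$ be the other group. Make $W_\theta$ plain, the other messages of $\Gc$ $(\tau_\theta,e_\theta)$-coded, and the messages of $\Gc'$ $(T_2,0)$-coded. The answers are
\[
A_n^{[\theta]}=
\begin{cases}
(Y_n^{\Gc_1},\,Y_n^{\Gc_2}), & n\leq T_2,\\
Y_n^{\Gc_1}+Y_n^{\Gc_2}, & n>T_2,
\end{cases}
\]
where the shorter table is padded with zeros before the addition.

\step{Decoding and correctness} By \eqref{eqn:code} with $v=0$, each entry of $Y_n^{\Gc'}$ is the value at $\alpha_n$ of a polynomial of degree less than $T_2$ that does not depend on $n$. The first $T_2$ answers therefore determine $Y_n^{\Gc'}$ for all $n$. Subtraction gives every $Y_n^{\Gc}$, and Lemma \ref{lem:decoding} recovers $W_\theta$.

\step{Privacy} For a set of $T_2$ servers, Lemma \ref{lem:privacy} applies to every message, whatever $\theta$ is. For a set of $T_1$ servers and $\theta\in\Gc_1$, it applies to the messages of $\Gc_1$, while the messages of $\Gc_2$ are coded in the same way for all such $\theta$. In each case, the parts of the queries that concern different messages are independent, and none of their distributions depends on $\theta$. Both privacy requirements follow.

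\step{Performance} By \eqref{eqn:NB}, the total download is
\[
T_2\,m(D_1+D_2)+(N-T_2)\,m\max(D_1,D_2)=L/R_{\NB}.
\]
Hence $C\geq R_{\NB}$, and the proof of Theorem \ref{thm:main} is complete. \qed

\section{Conclusion}

Both lower bounds of \cite{ZTSP} follow from one family of boxes and polynomial interpolation. The resulting codes have zero error and perfect privacy whenever $q\geq N$. Their message length $N!\,N^{K_2}$ was chosen for ease of description. It is $N!$ times the length used in \cite{ZTSP}, which has no effect on the capacity bounds.

Sections \ref{sec:upper} and \ref{sec:NS} use only that $N\geq\tau_1\geq\cdots\geq\tau_K\geq1$. The two sums in \eqref{eqn:products} therefore bound $1/C$ from below and from above for any such sequence, when each $W_{1:k}$ is required to have privacy level $\tau_k$. We have not narrowed the gap between the bounds. A separate argument in \cite{ZTSP} shows that $\overline{R}$ is not attained for the $(3,2:2,1:3)$ system, so determining the capacity in general will require a stronger converse.

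\begin{thebibliography}{9}

\bibitem{SJ1}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

\bibitem{SJ2}
H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, pp.~2361--2370, 2018.

\bibitem{ZTSP}
R.~Zhou, C.~Tian, H.~Sun, and J.~S. Plank, ``Two-level private information retrieval,'' arXiv:2101.04821, 2021. Conference version in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2021.

\bibitem{XZ}
J.~Xu and Z.~Zhang, ``Building capacity-achieving PIR schemes with optimal sub-packetization over small fields,'' arXiv:1801.02324, 2018.

\bibitem{DE}
R.~G.~L. D'Oliveira and S.~El~Rouayheb, ``Lifting private information retrieval from two to any number of messages,'' arXiv:1802.06443, 2018.

\bibitem{ZX}
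Z.~Zhang and J.~Xu, ``Capacity-achieving PIR schemes with optimal sub-packetization,'' arXiv:1710.11370, 2017.

\bibitem{TSC}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, pp.~7613--7627, 2019.

\bibitem{VBU}
S.~Vithana, K.~Banawan, and S.~Ulukus, ``Semantic private information retrieval,'' arXiv:2003.13667, 2020.

\end{thebibliography}

\end{document}
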